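# On the Pseudo Precision Rate of Stochastic Training for Graph Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch size used to train a graph neural network (GNN) controls both the noise and the cost of a gradient step. Hu et al. (2021) measure this trade-off by the pseudo precision rate of a two-layer estimator, and their main result is a lower bound on that rate. We give a short, self-contained proof, based on the change in an average when one element is added to the sample. It needs no tail bounds and no case analysis over pairs of edges. The original assumptions on the minimum degree, the batch size and the size of the attributes turn out to be unnecessary. Our constant is explicit, and on regular graphs with the standard normalization it is at most a fixed multiple of the constant in the original proof. On general graphs we show that the original constant needs a correction, and we supply one.

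## 1 INTRODUCTION

Large GNNs are trained on random batches of nodes. A larger batch gives a less noisy gradient but takes longer to process. The noise is hard to quantify, because nodes with common neighbors use the same sampled data, and each node divides by the random number of its sampled neighbors.

Hu et al. (2021) study an estimator $\xi$ that has both features. Their Proposition 4.1 states that, at batch size $m$, its pseudo precision rate is at least $1/(\phi(1+\delta(m)))$, where $\phi$ does not depend on $m$ and $\delta(m)$ is an explicit decreasing function. Their proof expands the second moment over pairs of edges, splits the pairs into four classes, and controls the denominators with Chernoff and union bounds. This requires every node to have more than $\log n$ sampled neighbors in expectation.

In this work, we start from an identity: adding a number $z$ to a list of $k$ numbers with average $Z$ changes the average by $(z-Z)/(k+1)$. The Efron–Stein inequality turns this into a variance bound. Since $\xi$ is an average of averages, one lemma handles both layers, and it gives the bound $1/\phi$ at every batch size. The whole proof, including a proof of the Efron–Stein inequality in the form we need, is in Appendix A.

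## 2 RELATED WORK

Variance estimates guide the design of layer-wise samplers (Chen et al., 2018; Zou et al., 2019) and graph-wise samplers (Zeng et al., 2020). Hu et al. (2021) add the computation cost, adapting the efficiency measure in Owen (2013). The estimator, the metric and the form of the bound below are theirs, and we know of no other proof of their proposition. Liu et al. (2026) study batch size and fan-out through the training dynamics of a one-layer GNN.

Our tools are classical. The variance inequality is due to Efron & Stein (1981) and Steele (1986), and its proof by orthogonal expansion is standard (O'Donnell, 2014, Chapter 8). So is the evaluation of reciprocal binomial moments; see Chao & Strawderman (1972).

The idea of combining Efron–Stein bounds with the stability of a self-normalized average under removal of one term appears in Kuzborskij & Szepesvári (2019), and we borrow it. Gjorgjevski (2023) bounds the variance of a single neighborhood average in a random graph by decoupling and Bernstein's inequality. The closest argument for GNNs is that of Wang et al. (2026). They bound the gradient variance for one node sample of fixed size, using a single-swap inequality and squared node influences. Here we treat two nested averages over samples of random size.

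## 3 PRELIMINARIES

Let $G=(V,E)$ be an undirected graph with $n$ nodes, none of them isolated. Node $v$ has neighborhood $N(v)$ and degree $d_v$, and $\bar d$ is the average degree. For a random variable $X$ we write $\|X\|=(\mathbf E X^2)^{1/2}$. The symbol $\lesssim$ hides an absolute constant.

### 3.1 GRAPH NEURAL NETWORK MODELS

A GNN layer sends the message
$$a_{vu}=\tilde A_{v,u}\,W x_u$$
from $u\in N(v)$ to $v$. Here $x_u$ is the attribute of $u$, $W$ is the weight, and $\tilde A$ is a normalization of the adjacency matrix $A$. The standard choices are $D^{-1}A$ and $D^{-1/2}AD^{-1/2}$, where $D$ is the degree matrix.

Like Hu et al., we take the messages to be scalars; for vectors, add the variance bounds over the coordinates. We exclude the trivial case in which all messages vanish.

### 3.2 SAMPLING FOR GNN MODELS

For $0<p<1$, a *$p$-sample* of a finite set contains each element independently with probability $p$. The label set $S_1$ is a $p$-sample of $V$, and the neighbor set $S_2$ is an independent $q$-sample of $V$. *Batch size $m$* means $p=q=m/n$. An average over the empty set is defined to be $0$.

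## 4 BATCH SIZE SELECTION: THEORETICAL ANALYSIS

We first recall the estimator and the metric of Hu et al. (2021), and then state the bound.

### 4.1 THE TWO-LAYER ESTIMATOR

**Definition 4.1** *Let $Y_v$ be the average of $a_{vu}$ over $u\in N(v)\cap S_2$. The estimator $\xi$ is the average of $Y_v$ over $v\in S_1$.*

### 4.2 PSEUDO PRECISION RATE

A batch has $2m$ nodes in expectation, and each is charged $\bar d$ operations.

**Definition 4.2** *At batch size $m$, the* pseudo precision rate *of $\xi$ is*
$$\rho(\xi)=\frac{1}{2m\bar d\cdot\mathrm{Var}(\xi)},$$
*with the value $\infty$ if the variance is zero.*

### 4.3 GUIDELINE FOR BATCH SIZE

Define
$$r_v=\Big(\frac1{d_v}\sum_{u\in N(v)}a_{vu}^2\Big)^{1/2},\qquad I_u=\sum_{v\in N(u)}\frac{|a_{vu}|+r_v}{d_v},\qquad B=\sum_{v}\sum_{u\in N(v)}\frac{a_{vu}^2}{d_v^2}=\sum_v\frac{r_v^2}{d_v}.$$
Thus $r_v$ is the typical size of a message into $v$, and $I_u$ measures the influence of $u$ on its neighbors.

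**Proposition 4.1** *Let*
$$\phi=\frac{4\bar d}{n}\Big(4\sum_v r_v^2+\sum_u I_u^2\Big),\qquad \delta(m)=\frac{2\bar d\,B}{m\,\phi}.\tag{1}$$
*Then $\phi$ is positive and independent of $m$, the function $\delta$ is decreasing, and for every batch size $0<m<n$,*
$$\rho(\xi)\ \ge\ \frac1\phi\ \ge\ \frac1{\phi\,(1+\delta(m))}.\tag{2}$$

This contains Proposition 4.1 of Hu et al., with $\delta$ as in their equations (8) and (12). They assert that some $\phi$ satisfies the outer inequality in (2), assuming $d_{\min}>\log n$, $m/n>\log n/d_{\min}$, and bounded $\tilde A$, $W$ and $x$.

**Remark 4.1** *The size of $\phi$ matters. If $M=\max|a_{vu}|$, then $|\xi|\le M$, so the value $2n\bar dM^2$ already proves the bare existence statement. That value loses a factor of order $n$ on regular graphs, as the next corollary shows.*

The corollary also recovers the batch size $O(n/(d\varepsilon))$ from their Corollary 4.2.

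**Corollary 4.2** *If $G$ is $d$-regular, then $\phi\le 32\,dM^2$ and $\delta(m)\le n/(8dm)$. In particular, for $\varepsilon>0$, every batch size $m\ge n/(8d\varepsilon)$ has $\delta(m)\le\varepsilon$ and $\rho(\xi)\ge 1/(\phi(1+\varepsilon))$.*

By (2), the bound on the rate also holds below the scale $n/d$. That scale remains relevant to the bias: a node has no sampled neighbor, and so reports $Y_v=0$, with probability $(1-m/n)^d$.

## 5 COMPARISON WITH THE ORIGINAL CONSTANT

The statement of Hu et al. leaves $\phi$ unspecified, but their proof proposes a value. We compare it with (1); this section is not needed for Proposition 4.1. Put $\mu_v=\sum_{u\in N(v)}a_{vu}/d_v$ and
$$R=\sum_v\mu_v^2,\qquad C=\sum_u\Big(\sum_{v\in N(u)}\frac{a_{vu}}{d_v}\Big)^2,\qquad H=\sum_u\Big(\sum_{v\in N(u)}\frac{r_v}{d_v}\Big)^2.$$
Their sums over the classes $\mathcal C_2$ and $\mathcal C_3$ equal $C-B$ and $R-B$. With $P=R+C-2B$, their value is therefore $\phi_0=2\bar dP/n$, and their inequality (10) reads
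$$\mathrm{Var}(\xi)\lesssim\frac{P}{nm}+\frac{B}{m^2}.\tag{3}$$

**Proposition 5.1**

1. *If $G$ is $d$-regular with $d\ge3$ and $\tilde A=A/d$, then $\phi\le48\,\phi_0$. Hence (3) holds for every $m$, even without its last term.*
2. *For every $G$, every entrywise nonnegative $\tilde A$ and every $m$,*
$$\mathrm{Var}(\xi)\le\frac{8P+20H}{nm}+\frac{64B}{m^2}.$$
3. *Inequality (3) is false in general, even for $\tilde A=D^{-1}A$, attributes in $\{0,1\}$, and all the assumptions of Hu et al.*

So an extra term such as $H$ is unavoidable. The original calculation estimates the contribution of the class $\mathcal C_1$ only up to a constant factor, and then cancels it against the squared mean. The remainder lost in that step can dominate the variance.

## 6 CONCLUSION

We derived the pseudo precision bound of Hu et al. from one estimate on how a sample average changes when an element is added. The argument treats both layers in the same way, gives an explicit constant, and applies to sparse graphs and small batches.

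## A BATCH SIZE ANALYSIS

This appendix proves Proposition 4.1 and Corollary 4.2. In both lemmas, $S$ is a $p$-sample of a set $U$ with $\ell\ge1$ elements. For a real function $f$ of $S$, write
$$\Delta_uf=f(S\cup\{u\})-f(S).$$

**Lemma A.1 (Efron–Stein)** $\ \mathrm{Var}(f)\le p\sum_{u\in U}\|\Delta_uf\|^2$.

**Proof:** Expand $f=\sum_{T\subseteq U}c_T\chi_T$ in the orthonormal basis $\chi_T=\prod_{u\in T}\frac{\mathbf 1_{u\in S}-p}{\sqrt{p(1-p)}}$. Then
$$\Delta_uf=\frac{\mathbf 1_{u\notin S}}{\sqrt{p(1-p)}}\sum_{T\ni u}c_T\chi_{T\setminus\{u\}}.$$
The two factors are independent, so $p\|\Delta_uf\|^2=\sum_{T\ni u}c_T^2$. Summing over $u$ gives at least $\sum_{T\ne\emptyset}c_T^2=\mathrm{Var}(f)$. ∎

**Lemma A.2** *Let the real numbers $(z_u)_{u\in U}$ have mean $\mu$ and root mean square $r$, and let $Z$ be their average over $S$. Then*
$$\mathbf EZ=\Pr[S\neq\emptyset]\,\mu,\qquad\|Z\|\le r,\qquad\|\Delta_uZ\|\le\frac{\sqrt2\,(|z_u|+r)}{p\ell},\qquad\mathrm{Var}(Z)\le\frac{8r^2}{p\ell}.$$

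**Proof:** Let $K=|S|$. Given $K$, the set $S$ is a uniform subset of that size, so $\mathbf E[Z\mid K]=\mu$ whenever $K\geq1$. Since $Z^2$ is at most the average of $z_u^2$ over $S$, we also have $\mathbf E[Z^2\mid K]\le r^2$. This proves the first two claims.

Next,
$$\Delta_uZ=\mathbf 1_{u\notin S}\,\frac{z_u-Z}{K+1},$$
including when $S$ is empty. The triangle inequality, applied conditionally on $K$, gives
$$\|\Delta_uZ\|^2\le(|z_u|+r)^2\;\mathbf E\frac1{(K+1)^2}.$$
The third claim follows because $K$ is binomial:
$$\mathbf E\frac1{(K+1)^2}\le\mathbf E\frac2{(K+1)(K+2)}=\frac{2}{p^2(\ell+1)(\ell+2)}\sum_{j=0}^{\ell}\binom{\ell+2}{j+2}p^{j+2}(1-p)^{\ell-j}\le\frac2{(p\ell)^2}.$$
The fourth follows from the third, Lemma A.1, and $\sum_u(|z_u|+r)^2\le4\ell r^2$. ∎

**Proof of Proposition 4.1:** We allow $p\ne q$. Given $S_2$, the estimator is the average of the fixed numbers $Y_v$ over $S_1$. With $\pi=\Pr[S_1\ne\emptyset]\le1$, Lemma A.2 gives
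$$\mathrm{Var}(\xi\mid S_2)\le\frac8{pn^2}\sum_vY_v^2,\qquad\mathbf E[\xi\mid S_2]=\frac\pi n\sum_vY_v.\tag{4}$$

Each $Y_v$ is itself an average over a $q$-sample of $N(v)$, and adding $u$ to $S_2$ can change it only if $v\in N(u)$. By the triangle inequality and Lemma A.2,
$$\Big\|\Delta_u\sum_vY_v\Big\|\le\sum_{v\in N(u)}\frac{\sqrt2\,(|a_{vu}|+r_v)}{q\,d_v}=\frac{\sqrt2\,I_u}{q}.$$
The law of total variance and Lemma A.1 now give
$$\mathrm{Var}(\xi)=\mathbf E\,\mathrm{Var}(\xi\mid S_2)+\mathrm{Var}\,\mathbf E[\xi\mid S_2]\le\frac8{pn^2}\sum_v\|Y_v\|^2+\frac2{qn^2}\sum_uI_u^2.\tag{5}$$

Finally, $\|Y_v\|\le r_v$ by Lemma A.2. For $p=q=m/n$, inequality (5) therefore gives $2m\bar d\cdot\mathrm{Var}(\xi)\le\phi$. Some message is nonzero, so $\phi>0$ and $\delta(m)$ is a positive multiple of $1/m$. This proves (2). ∎

**Proof of Corollary 4.2:** In a $d$-regular graph, $r_v\le M$ and $I_u\le2M$, so $\phi\le32\,dM^2$. Also $\sum_vr_v^2=dB$, so $\phi\ge16\,d^2B/n$ and $\delta(m)\le n/(8dm)$. The rest follows from (2). ∎

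## B ADDITIONAL ANALYSIS OF THE CONSTANT

**Proof of Proposition 5.1:** If $\tilde A$ is nonnegative, the messages sent by a fixed node $u$ share a sign. Hence
$$\sum_uI_u^2\le2C+2H.\tag{6}$$

*Part 1.* Here $a_{vu}=Wx_u/d$, so $\sum_vr_v^2=C=dB$. Cauchy–Schwarz gives $H\le\sum_vr_v^2=C$. By (6), $\phi\le32\,dC/n$. On the other hand, $P\ge(1-2/d)C\ge C/3$, so $\phi_0\ge2dC/(3n)$.

*Part 2.* Lemma A.2 gives
$$\|Y_v\|^2=(\mathbf EY_v)^2+\mathrm{Var}(Y_v)\le\mu_v^2+\frac{8n\,r_v^2}{m\,d_v}.$$
Substituting this and (6) into (5), we get
$$\mathrm{Var}(\xi)\le\frac{8R+4C+4H}{nm}+\frac{64B}{m^2}.$$
Keeping only the diagonal terms of $H$ shows that $H\ge B$. So $R+C\le P+2H$, and the claim follows.

*Part 3.* Take $k$ disjoint cliques of size $k+1$. Add $k$ further nodes, called *hubs*, each adjacent to exactly the clique nodes. Then $n=k(k+2)$ and $d_{\min}=2k$. Let $\tilde A=D^{-1}A$, $W=1$ and $m=n/2$. Give clique nodes the attribute $1$ and hubs the attribute $0$. The assumptions of Hu et al. hold for all large $k$.

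Every message lies in $[0,1/(2k)]$, and only nodes of degree $2k$ send nonzero messages. So each of $R$, $C$ and $B$ is at most $n/(4k^2)$. The right side of (3) is then at most $2/(nk^2)\le2k^{-4}$.

For the lower bound, let $J$ count the hubs in $S_2$. For a clique node $v$, let $J_v$ count its clique neighbors in $S_2$. Then
$$Y_v=\frac1{2k}\cdot\frac{J_v}{J_v+J},$$
with $0/0=0$. Adding a hub $u\notin S_2$ lowers this value by at least $J_v/(2k)^3$, and leaves the averages at the hubs unchanged. The event $u\notin S_2$ has probability $1/2$ and is independent of $J_v$, whose mean is $k/2$. At least half of all nodes are clique nodes, so $f=\frac1n\sum_vY_v$ satisfies
$$\mathbf E\,\Delta_uf\le-\frac12\cdot\frac12\cdot\frac{k/2}{(2k)^3}=-\frac1{64k^2}\qquad\text{for every hub }u.$$

At sampling probability $1/2$, the formula for $\Delta_uf$ in the proof of Lemma A.1 gives $\mathbf E\,\Delta_uf=c_{\{u\}}$. By (4) and $\pi\ge1/2$,
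$$\mathrm{Var}(\xi)\ge\pi^2\,\mathrm{Var}(f)\ge\frac14\sum_{u\text{ a hub}}c_{\{u\}}^2\ge2^{-14}k^{-3}.$$
The ratio of the two sides of (3) is therefore at least $2^{-15}k$, which is unbounded. ∎
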